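# Tight Probe Bounds for Asynchronous Recommendation with Dishonest Users

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distributed recommendation problem of Awerbuch, Patt-Shamir, Peleg and Tuttle [8]. Each of $m$ users probes products, out of $n$, until it finds one it likes. Users take atomic steps in an adversarial order, and some of them lie. The main theorem of [8] bounds the expected number of probes of any honest group $U$ with a common set $P$ of good products by $O(n/|P|+m\log|U|)$. We determine the optimal bound, up to a constant factor, against an adversary who sees the entire past but no future coin flips. Given an upper bound $b$ on the number of dishonest users, our peer-to-peer algorithm makes $O(n/|P|+m+b\log|U|)$ expected probes. A refinement of this bound is matched by a lower bound for all values of the parameters. In particular, $O(n+m)$ probes suffice if at most $m/\ln m$ users are dishonest. If users share an ordered, append-only billboard, then $2(n/|P|+4m)$ expected probes suffice for any number of dishonest users. The algorithms save probes at the price of communication: a step reads the recommendations of all users, where [8] reads one.

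## 1 Introduction

In the *recommendation problem* [8, 11], $m$ users search among $n$ products. A user learns whether it likes a product only by probing it, and it stops at the first product it likes. Users with a common interest can share this work by telling each other what they found. The difficulty is that nobody knows who shares its interest, or who tells the truth.

The distributed algorithm of [8] flips a coin at every step, and probes either a random product or the recommendation of a random user. Let $U$ be a set of honest users who all like every product of a set $P$. Theorem 4.1 of [8] bounds their expected total number of probes, under any asynchronous schedule, by $2(n/|P|+m\ln|U|)$. The first term pays for discovering a product of $P$. The second pays for spreading the news: when $j$ members of $U$ recommend the product, the next member needs about $m/j$ probes. The algorithm pays this harmonic sum even if nobody lies, whereas the centralized algorithm of [8] serves a constant number of large honest types with $O(n+m)$ probes.

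We show that the logarithm has to be paid only for dishonest users, and only because they can tell different stories to different listeners.

The idea is to follow a product with probability proportional to roughly the *square* of its support. This replaces $\sum m/j$ by the convergent sum $\sum m/j^2$. Squaring alone would let a popular bad product absorb all the probes, so we also let support decay, fastest for the most popular products. The total decay is limited by the fact that each user casts only one vote.

We obtain three results. Throughout, steps are atomic, as in [8], and the adversary knows the past but not future coin flips. The model of [8] also grants knowledge of future coins, but its Theorem 4.1 does not hold in that generality (Section 5.1).

First, if votes are kept on an ordered, append-only billboard, then $2(n/|P|+4m)$ expected probes suffice, however many users are dishonest.

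Our main result needs no billboard. Write $k=|U|$ and $\nu=n/|P|$. In the message-passing model of [8], with at most $b\ge1$ dishonest users and $b$ known, we achieve expected cost $O(C)$, where

$$C\;=\;\nu+\min\{m,k\nu\}+b\ln\Big(1+\frac{k\nu}{b+\nu}\Big)\;\le\;\nu+m+b\ln(k+1). \tag{1}$$

The guarantee holds for all groups simultaneously, and the algorithm knows neither $U$ nor $P$. If more than $b$ users are dishonest, the algorithm still has cost $O(\nu+m\log(k+1))$. Thus the single choice $b=\lceil m/\ln m\rceil$ retains the worst-case guarantee of [8], and gives $O(\nu+m)$ whenever at most $m/\ln m$ users lie.

Third, every wait-free algorithm in the message-passing model has worst-case expected cost $\Omega(C)$, however many messages it sends. In particular, when a constant fraction of the users may lie and $\nu\ge m$, the logarithm is unavoidable in that model, although a billboard removes it.

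**Related work.** The on-line problem is due to Drineas, Kerenidis and Raghavan [11]. The closest results are those of [8] and of its precursor [7], which uses a billboard. Both pay a logarithmic factor per user, and we know of no later improvement for asynchronous schedules. The same authors [9] studied synchronous rounds with a billboard. For $n=O(m)$ they obtained individual cost $O(\log m/\log\log m)$ when a constant fraction of the users are honest, and constant cost when almost all are. Probes within a round are concurrent there, so those results and ours are incomparable. Other work has different objectives: learning entire preference vectors [1, 6], minimizing regret when qualities change [4, 5], and centralized competitive analysis [12].

Several of our ingredients have known origins. The square law with a common normalizing shift is a variant of the implicitly normalized forecaster of Audibert and Bubeck [2], which removed a logarithmic factor from the bandit bound of Auer et al. [3]. In that setting a single learner draws every arm, whereas here dishonest users choose their own updates, so we give a separate analysis. Ignoring the most extreme reported values is a standard device in approximate agreement [10]. Our lower bound uses groups of liars who imitate honest groups, in the spirit of [9].

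**Paper organization.** Section 2 gives the model and an accounting lemma. Section 3 treats the billboard. Section 4 contains the message-passing algorithm and the lower bound, and Section 5 discusses the assumptions.

## 2 Formal Model

**The recommendation problem.** There are $m$ users and $n$ products. Each honest user $u$ has a fixed set $good(u)$ of products, about which it learns only by probing. When it probes a good product it becomes *satisfied* and halts. As in [8], a *special interest group* (SIG) is a pair $(U,P)$ of nonempty sets, where $U$ consists of honest users and $P\subseteq good(u)$ for all $u\in U$. We write $k=|U|$ and $\nu=n/|P|$. The *recommendation complexity* of $U$ is the total number of probes made by its members. These users may like other products too, and may be satisfied by them.

**The distributed model.** An execution is a sequence of atomic steps. In a step, an unsatisfied honest user queries other users, receives their replies, flips private coins, and probes at most one product. An honest user's state changes only in its own steps, and it answers queries according to that state, even after halting. Dishonest users answer arbitrarily, and may answer differently every time.

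An *environment* specifies the dishonest users, the good sets, and an adversary. The adversary chooses who moves next and what the dishonest users say. It may use the whole history, including all coins flipped so far. Thus the schedule may be adaptive, whereas in [8] it is fixed.

An algorithm is *wait-free* if, in every environment, an honest user who has a good product and is scheduled infinitely often is satisfied with probability 1. The algorithm of [8] and both of ours are wait-free, since they keep probing random products.

**The billboard model.** In Section 3 the users also share an append-only list of *votes*, which everybody sees in the same order. A vote names a product, and only the first vote of each user is kept. An honest user votes within the step that satisfies it. Dishonest users may vote for any product at any time between steps.

**Accounting.** A *$U$-step* is a step of an unsatisfied member of $U$. The number $Z$ of $U$-steps bounds the recommendation complexity of $U$.

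LEMMA 2.1. *Suppose that in each $U$-step, just before the probe is drawn, we designate an event called a* hit *and a* price *$w>0$. Both are determined by the history, and the hit has conditional probability at least $1/w$. If in every execution the prices of the hits sum to at most $A$, then $\mathbf E[Z]\le A$. Moreover, for $0<\gamma<1$, we have $Z\le 2A(1+\ln(1/\gamma))$ with probability at least $1-\gamma$.*

**Proof:** Let $X_t$ be the price of the $t$-th $U$-step if this step exists and is a hit, and $0$ otherwise. Then $\mathbf E[X_t]\ge\mathbf P[Z\ge t]$. Summing over $t$ gives $\mathbf E[Z]\le A$.

Hits have positive probability, so no price exceeds $A$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $e^{-X_t/A}$ at the $t$-th $U$-step is at most $1-1/(2A)\le e^{-1/(2A)}$. By induction on $t$,

$$\mathbf E\Big[\exp\Big(\frac{\min\{t,Z\}}{2A}-\frac1A\sum_{i\le t}X_i\Big)\Big]\le1 .$$

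Markov's inequality gives $\mathbf P[Z\ge t]\le e^{1-t/(2A)}$, which implies the second claim. ∎

## 3 Billboard Algorithm

Algorithm $\mathcal A_{\rm board}$ appears in Figure 1. It derives a *score* $s_x$ for each product $x$ by reading the billboard in order.

> **Algorithm $\mathcal A_{\rm board}$: one step of an unsatisfied user**
>
> 1. Set all scores to $0$. For each vote on the billboard, in order:
>    - Add $1$ to the score of the product it names.
>    - If now $\sum_x s_x^2>m$, *shrink*: replace every $s_x$ by $s_x/(1+\delta s_x)$, with $\delta>0$ chosen so that $\sum_x s_x^2=m$.
> 2. With probability $1/2$, probe a uniformly random product. Otherwise probe product $x$ with probability $s_x(s_x+1)/(2m)$, and a uniformly random product with the remaining probability.
> 3. If the product is good, vote for it and halt.

*Figure 1: The billboard algorithm.*

A suitable $\delta$ exists by continuity. After each vote is processed, $\sum_x s_x^2\le m$ and $\sum_x s_x\le m$, so the probabilities in Line 2 are well defined.

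THEOREM 3.1. *In the billboard model, for every environment and every SIG $(U,P)$, the expected recommendation complexity of $U$ under $\mathcal A_{\rm board}$ is at most $\min\{2k\nu,\ 2\nu+8m\}$.*

**Proof:** Every step probes a product of $P$ with probability at least $1/(2\nu)$, and members of $U$ do so at most $k$ times. Lemma 2.1 gives the bound $2k\nu$.

For the other bound, we first limit the total shrinking. A shrink from $s$ to $s'$ with parameter $\delta$ lowers the sum of the scores by

$$\sum_x(s_x-s'_x)=\delta\sum_x s_xs'_x\ge\delta\sum_x (s'_x)^2=\delta m .$$

The votes add at most $m$ to this sum. Hence the parameters $\delta$ of all shrinks add up to at most $1$.

As long as the billboard has no vote for a product of $P$, let a hit be a probe in $P$, with price $2\nu$. There is at most one such hit. Afterwards, let $p$ be the first product of $P$ to receive a vote. Let a hit be a probe of $p$, with price

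$$\frac{4m}{s_p(s_p+1)}=4m\Big(\frac1{s_p}-\frac1{s_p+1}\Big).$$

Follow the quantity $1/s_p$. It equals $1$ when the first vote for $p$ is added. A shrink raises it by exactly $\delta$, and nothing else raises it. A hit appends a vote for $p$, and so lowers it by the price divided by $4m$. Since it stays positive, these prices sum to at most $4m(1+1)=8m$. The theorem follows from Lemma 2.1. ∎

Intuitively, $m/s_p$ measures the work that remains for $U$. Other users can increase it only by causing shrinks, and all their votes together increase it by at most $m$.

**Critique of the billboard.** The proof depends on all users seeing one sequence of votes. Without a billboard, a liar can show a different vote to every listener and claim any position in the sequence. We deal with this next.

## 4 Distributed Algorithm

### 4.1 Algorithm

A *vote* now consists of a user, a product, and a positive integer *stamp*. A satisfied honest user keeps its vote and reports it on request. We order any set of votes by decreasing stamp, breaking ties by user identifier. The *rank* of a vote is its position in this order, starting from $1$.

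Stamps are read as ticks of a virtual clock. For a finite set $V$ of votes, define scores by $s_x^V(0)=0$ and

$$s_x^V(t)=\frac{m\,s_x^V(t-1)}{m+s_x^V(t-1)}+\#\{\text{votes in $V$ for $x$ with stamp $t$}\}.$$

The first term is a decay that adds $1/m$ to the reciprocal of a positive score. The total score lost to decay between ticks $t$ and $t+1$ is

$$\ell^V(t)=\sum_x\frac{s_x^V(t)^2}{m+s_x^V(t)} .$$

We use two properties.

- **Monotonicity.** If $V\subseteq V'$, then $s_x^V(t)\le s_x^{V'}(t)$ and $\ell^V(t)\le\ell^{V'}(t)$. This holds because $ms/(m+s)$ and $s^2/(m+s)$ increase with $s$.
- **Conservation.** We have $\sum_xs_x^V(t)\le|V|$ and $\sum_{t\ge0}\ell^V(t)=|V|$. This holds because each vote adds one unit, and all scores tend to $0$.

The algorithm, shown in Figure 2, has an integer parameter $1\le b\le m$. Let $\rho=b/(b+1)$.

> **Algorithm $\mathcal A_{\rm stamp}(b)$: one step of an unsatisfied user**
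>
> 1. Ask every user for its vote. Let $V$ be the set of well-formed replies, at most one per user.
> 2. Let $\sigma$ be the stamp of rank $2b+1$ in $V$, or $0$ if $|V|\le2b$. Let $\tau$ be the least integer greater than $\sigma$ with $\ell^V(\tau)\le1$.
> 3. Select a product by one of four rules, each used with probability $1/4$.
>    - (a) Take a uniformly random product.
>    - (b) Take the product voted for by a uniformly random user.
>    - (c) Take the product of the vote of rank $r$ in $V$ with probability $\rho^{r-1}/(b+1)$.
>    - (d) Take $x$ with probability $s_x(s_x+1)/(3m)$, where $s_x=s_x^V(\tau)$.
>
>    If the rule yields no product, take a uniformly random one.
> 4. Probe the product. If it is good, record a vote for it with stamp $\tau$ and halt.

*Figure 2: The message-passing algorithm.*

By conservation, $\tau$ exists and $\sum_xs_x\le m$. Together with $\ell^V(\tau)\le1$, this gives $\sum_xs_x^2\le2m$. So the probabilities in rule (d) sum to at most $1$. Rules (a) and (b) are those of [8].

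### 4.2 Analysis of recommendation complexity

THEOREM 4.1. *Let $(U,P)$ be any SIG, and let the honest users run $\mathcal A_{\rm stamp}(b)$.*

1. *In every environment with at most $b$ dishonest users, the expected recommendation complexity of $U$ is $O(C)$, with $C$ as in (1). In particular, it is $O(n/|P|+m+b\log|U|)$.*
2. *In every environment, the expected recommendation complexity of $U$ is at most $4\nu+4m(1+\ln k)$.*

*In each case, for $0<\gamma<1$, the stated bound multiplied by $2(1+\ln(1/\gamma))$ holds with probability at least $1-\gamma$.*

**Proof:** All the claims will follow from Lemma 2.1. Call a vote *useful* if it is cast by a member of $U$ for a product of $P$.

For Part 2, let a hit be a probe in $P$, and let $j$ be the number of useful votes so far. By rules (a) and (b), we may use price $4\nu$ when $j=0$ and price $4m/j$ otherwise. Each hit increases $j$, so the total is at most $4\nu+4m(1+\ln k)$.

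Using price $4\nu$ at every step instead gives the bound $4k\nu$. This proves Part 1 when $k\nu\le m$. It remains to find prices that total

$$O\Big(\nu+m+b\ln\Big(1+\frac{k\nu}{b+\nu}\Big)\Big) \tag{2}$$

when at most $b$ users are dishonest. We begin by showing that the liars cannot drive the clock far.

LEMMA 4.1. *Every honest vote has stamp at most $3m$.*

**Proof:** Fix an execution. Let $H$ be the set of all honest votes cast in it, and let $N=|H|$. Define

$$\varphi(t)=t-\sum_{\theta<t}\ell^H(\theta).$$

Consider the step that casts the $i$-th honest vote, with its values $V,\sigma,\tau$. Let $F$ be the set of dishonest votes in $V$, so that $|F|\le b$ and $V\subseteq H\cup F$. For $\sigma<\theta<\tau$, the choice of $\tau$ gives

$$1<\ell^V(\theta)\le\ell^{H\cup F}(\theta).$$

The differences $\ell^{H\cup F}(\theta)-\ell^H(\theta)$ are nonnegative by monotonicity. By conservation, their sum over all $\theta$ is $|F|$. Hence, for every integer $t$ with $\sigma\le t<\tau$,

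$$\tau-t-1\le b+\sum_{t<\theta<\tau}\ell^H(\theta),\qquad\text{and so}\qquad\varphi(\tau)\le\varphi(t)+b+1. \tag{3}$$

Let $T_j$ be the largest stamp among the first $j$ honest votes, with $T_0=0$. We claim that $\sigma\le T_j$ whenever $j<i\le j+b+1$. This is clear if $\sigma=0$. Otherwise, at least $b+1$ honest votes in $V$ have stamp at least $\sigma$. At most $i-1-j\le b$ of them were cast after the $j$-th honest vote, so one is among the first $j$. This proves the claim.

Now let $j<j'\le\min\{N,j+b+1\}$. Either $T_{j'}=T_j$, or $T_{j'}$ is the stamp $\tau$ of the $i$-th vote for some $j<i\le j'$, and then $\sigma\le T_j<\tau$. In both cases, using (3) in the second, $\varphi(T_{j'})\le\varphi(T_j)+b+1$. Since $\varphi(0)=0$,

$$\varphi(T_N)\le(b+1)\Big\lceil\frac N{b+1}\Big\rceil\le N+b .$$

By conservation, $T_N\le\varphi(T_N)+N\le2N+b\le3m$. ∎

We return to the theorem. At any moment, let $r(v)$ be the rank of an honest vote $v$ among the *honest* votes cast so far. Put

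$$K=\sum_{v\text{ useful}}\rho^{\,r(v)-1},\qquad\kappa=\rho^{2b}.$$

Since $\rho^b\ge1/e$, we have $\kappa\ge1/8$. The set $V$ collected in a step contains all earlier honest votes, and the rank of $v$ in $V$ lies between $r(v)$ and $r(v)+b$.

At most $2b$ votes of $V$ have stamp above $\sigma$, so a new honest vote enters with $r(v)\le2b+1$. It increases every other rank by at most one. The new value $K'$ of $K$ therefore satisfies

$$K'\ge\rho K\ \text{ for every honest vote},\qquad K'\ge\rho K+\tfrac18\ \text{ for a useful vote}. \tag{4}$$

Call a $U$-step *initial* if $K=0$, *hot* if $K\ge\kappa$, and *cold* otherwise. We price the three kinds separately.

**Initial steps:** A hit is a probe in $P$, with price $4\nu$. It creates a useful vote, so there is at most one such hit.

**Hot steps:** A hit is again a probe in $P$. Let $L=K+1+b/\nu$. Rule (c) selects a useful vote with probability at least $\rho^bK/(b+1)\ge K/(6b)$. Together with rule (a), the probability of a hit is at least

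$$\frac14\Big(\frac1\nu+\frac K{6b}\Big)\ge\frac{K+b/\nu}{24b}\ge\frac L{216b},$$

where the last inequality uses $K\ge1/8$. We set the price to $216b/L$.

By (4), every honest vote changes $\ln L$ by at least $\ln\rho\ge-1/b$. A useful vote changes it by at least

$$\ln\rho+\ln\Big(1+\frac1{8L}\Big)\ge-\frac1b+\frac1{16L}.$$

The value $L$ starts at $1+b/\nu$ and never exceeds $1+b/\nu+k$. There are at most $m$ honest votes. Summing the changes, with $L$ evaluated just before each vote, we get

$$\sum_{\text{useful votes}}\frac1{16L}\le\frac mb+\ln\Big(1+\frac{k\nu}{b+\nu}\Big).$$

Every hot hit casts a useful vote. So the prices of the hot hits total $O\big(m+b\ln(1+k\nu/(b+\nu))\big)$.

**Cold steps:** Let $p$ be the product of the first useful vote. A hit is a probe of $p$. Let $Q$ consist of the first useful vote and the votes cast by earlier cold hits. All votes of $Q$ are useful votes for $p$.

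Since $K<\kappa$, every useful vote has $r(v)>2b+1$. Its rank in $V$ is then also greater than $2b+1$, so its stamp is at most $\sigma$. Thus

$$\text{every vote of $Q$ has stamp smaller than $\tau$.} \tag{5}$$

Let $z=s_p^Q(\tau)$, which is positive. Since $Q\subseteq V$, monotonicity gives $z\le s_p^V(\tau)$. By rule (d), we may set the price to

$$\frac{12m}{z(z+1)}=12m\Big(\frac1z-\frac1{z+1}\Big).$$

Let $Q^*$ consist of the first useful vote and the votes of all cold hits in the execution. By (5), their stamps strictly increase in the order in which they were cast. Follow $1/s_p^{Q^*}(t)$ from the first of these stamps to the last. It starts at $1$, and the decay adds $1/m$ at each tick. By Lemma 4.1, there are at most $3m$ ticks.

At the stamp $\tau$ of a cold hit, the votes of $Q^*$ with smaller stamps are exactly the set $Q$ of that step. So the value after decay is $1/z$, and the new vote lowers it to $1/(z+1)$. The value stays positive, so these decreases sum to at most $1+3=4$. The prices of the cold hits therefore total at most $48m$.

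Adding the three totals gives (2). The last form in Part 1 follows from (1), since $b\ln(k+1)\le m+b\ln k$. ∎

Intuitively, the liars can scramble only the top $O(b)$ ranks. While the group has recent votes, rule (c) follows them, and the logarithm is paid on a population of size $O(b)$ in place of $m$. Once its votes are old, their order is settled, and the billboard argument applies.

COROLLARY 4.1. *Let $m\ge3$ and $b=\lceil m/\ln m\rceil$. If at most $b$ users are dishonest, then under $\mathcal A_{\rm stamp}(b)$ the members of any $d$ SIGs make $O(d(n+m))$ probes in expectation.*

**Proof:** Here $b\ln(k+1)=O(m)$. Sum Part 1 of Theorem 4.1 over the SIGs. ∎

For $d=O(1)$ this matches the $O(n+m)$ bound of the centralized algorithm of [8], which assumes that everybody is honest.

### 4.3 Lower bound

THEOREM 4.2. *Let $1\le h\le n$, $\nu=n/h$, and $k,b\ge1$ with $k+b\le m$. For every wait-free algorithm in the distributed model, there are an environment with a fixed schedule and at most $b$ dishonest users, and a SIG with $|U|=k$ and $|P|=h$, whose expected recommendation complexity is at least $C/9$.*

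*The bound $\Omega(\nu+\min\{m,k\nu\})$ holds even with a billboard and no dishonest users.*

**Proof:** Fix $q=\lfloor\nu\rfloor$ disjoint *blocks* of $h$ products each. In our environments the good set of every participating honest user is a block, and the remaining users stay idle. For now, we run users one at a time, each until it is satisfied.

We use the following observation. Suppose that, given everything the other users can tell it, a user's block is uniform among $g$ blocks. Then it makes at least $(g+1)/2$ probes in expectation. To see this, fix its coins and consider the probes it makes as long as all of them fail. The $i$-th block that this sequence meets is met no earlier than the $i$-th probe. By wait-freedom, almost surely every one of the $g$ blocks is met.

**Discovery.** Give $k$ users the same uniformly random block. The first of them makes at least $(q+1)/2\ge\nu/2$ probes in expectation.

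**Competing interests.** Let $g=\min\{q,\lfloor m/k\rfloor\}$, and form $k$ batches of $g$ honest users. In each batch independently, assign $g$ fixed blocks to the users by a uniformly random bijection. Given the blocks and coins of all earlier users, the block of the $i$-th user of a batch is uniform among $g-i+1$ blocks. A batch therefore costs at least

$$\sum_{i=1}^g\frac{g-i+2}2=\frac{g(g+3)}4 .$$

Each of the $g$ blocks defines a SIG of exactly $k$ users. One of them has expected cost at least $k(g+3)/4\ge\min\{m,k\nu\}/4$. Neither this construction nor the previous one is affected by a billboard.

**Liars.** Fix a pool of $k+b$ users. Choose a uniformly random sequence $u_1,\dots,u_k$ of distinct users from the pool to form $U$. The set $D$ of the other $b$ users is dishonest. All members of $U$ have the same uniformly random block $P$, and they run in the order $u_1,\dots,u_k$.

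To each $u_{j+1}$, every dishonest user *displays* a fixed state, answering as an honest user in that state would. We define these states by induction on $j$. To $u_1$, all of them display their initial states.

Let $1\le j<k$ and $a=(u_1,\dots,u_j)$. Let $\mu_j(a,D,P)$ be the joint distribution of the states of the users of $a$ after their runs, given $a$, $D$ and $P$. It is determined by the earlier stages of the construction. It does not depend on the order of the remaining members of $U$, who are still in their initial states. Put

$$g=\min\{q,\,1+\lfloor b/j\rfloor\},\qquad a^1=a,\qquad P^1=P,\qquad Y=D\cup\{u_1,\dots,u_j\}.$$

Using fresh randomness, the adversary does the following.

- It chooses uniformly random disjoint ordered $j$-tuples $a^2,\dots,a^g$ from $D$.
- It chooses uniformly random distinct blocks $P^2,\dots,P^g$, all different from $P^1$.
- For each $i\ge2$ independently, it draws the states displayed by $a^i$ from $\mu_j(a^i,Y\setminus a^i,P^i)$.

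The other dishonest users display their initial states. Thus each tuple acts out a history in which it was honest and the rest of $Y$ lied.

Condition on $Y$ and $u_{j+1}$. Then $(a^1,\dots,a^g)$ is a uniformly random sequence of disjoint $j$-tuples in $Y$. Independently, $(P^1,\dots,P^g)$ is a uniformly random sequence of distinct blocks. Given these sequences, the states of the $g$ tuples are independent, with distributions $\mu_j(a^i,Y\setminus a^i,P^i)$. This includes the honest tuple $a^1$. Hence the $g$ triples (tuple, block, states) are exchangeable.

Reveal the unordered set of triples to $u_{j+1}$. This set determines every reply the user can receive, and given the set, $P$ is uniform among the $g$ blocks in it. So $u_{j+1}$ makes at least $(g+1)/2\ge\frac12\min\{\nu,b/j\}$ probes in expectation. As before, $u_1$ makes at least $\nu/2$. The expected total is at least

$$\frac12\sum_{j=1}^k\min\Big\{\nu,\frac bj\Big\}\ \ge\ \frac12\int_1^{k+1}\frac{b\nu}{b+y\nu}\,dy\ =\ \frac b2\ln\Big(1+\frac{k\nu}{b+\nu}\Big).$$

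**Fixing the environment.** The largest of the three bounds is at least $C/8$. To obtain a fixed schedule, give each user $T$ consecutive steps in place of its run, and continue arbitrarily afterwards. Each run is almost surely finite, so for all large enough $T$ it is unchanged. By Fatou's lemma, for some $T$ the expected cost is at least $C/9$.

All random choices of the environment, including the displayed states, are independent of the honest users' actual coins. By averaging, we may fix them. The same argument applied to the first two constructions gives the last claim of the theorem. ∎

Hence $\mathcal A_{\rm stamp}(b)$ and $\mathcal A_{\rm board}$ are optimal up to constant factors in their respective models.

## 5 Discussion of results

### 5.1 Future coin flips

The model of [8] lets the adversary read future coins. The proof of Theorem 4.1 in [8] treats each probe as a fresh random trial, so it applies to the adversary of Section 2. The stronger adversary defeats that theorem, as the following example shows.

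Take $k\ge3$ honest users $u_1,\dots,u_k$ and $k$ dishonest users, scheduled round robin. Let $good(u_i)=\{p,x_i\}$, with all these products distinct, and let $P=\{p\}$. Run the algorithm of [8, Figure 2], in which an honest user recommends a product once it is satisfied.

Let $t_i$ be the first step of $u_i$ whose coins select $p$ or $x_i$ as the random product. It is geometric with mean $n$. Let $t_i'$ be the last earlier step of $u_i$ whose coins select a dishonest adviser. The adversary recommends $x_i$ at step $t'_i$, and a product that nobody likes at all other times. If all the $t'_i$ exist, then nobody ever probes $p$, and $u_i$ makes exactly $t_i'$ probes.

Let $n\to\infty$ with $k$ fixed. Each step selects a dishonest adviser with probability $1/4$. So all the $t_i'$ exist with probability tending to $1$, and $t_i-t'_i$ is bounded in probability. The expected cost is therefore at least $(k-o(1))n$, which exceeds $2(n+m\ln k)$.

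The example uses good products outside $P$. We make no claim about adversaries who read future coins in the special case where all members of $U$ have good set exactly $P$.

### 5.2 Individual complexity

Suppose the atomic steps are scheduled round robin. While more than half of $U$ is unsatisfied, every round contains at least $k/2$ $U$-steps. Our bounds count $U$-steps. So under the hypotheses of Theorem 3.1 or Corollary 4.1, with probability at least $1-\gamma$, half of $U$ is satisfied within

$$O\Big(\Big\lceil\frac{\nu+m}k\Big\rceil\big(1+\log(1/\gamma)\big)\Big)$$

rounds. For $k=\Omega(m)$, $n=O(m)$ and fixed $\gamma$, this is a constant. The statement relies on atomic steps, and does not cover the concurrent rounds of [8, Section 4.3] and [9].

### 5.3 Communication and knowledge of $b$

A step of $\mathcal A_{\rm stamp}$ queries every user. The model of [8] permits this, but the algorithm of [8] queries only one. By Lemma 4.1, an honest reply has $O(\log n+\log m)$ bits when at most $b$ users are dishonest. We leave open whether the optimal number of probes can be reached with a constant number of queries per step. We also leave open whether one algorithm can attain $O(C)$ for every number of dishonest users without being told a bound on it.
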